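# Model Size Meets In-Context Learning: Matching Bounds for Barron-Type Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jiao, Huang, Wei and Chen (2025) showed that a transformer can learn in context any function class whose Barron-style parameter is finite. Their risk bound after $N$ examples is $\widetilde O(N^{-1/2})$, whatever the input dimension $d$. We determine how large a model must be to improve on this rate. If $\varepsilon\le c/\sqrt N$ and $d\gtrsim\log^2(1/\varepsilon)$, then achieving risk $\varepsilon$ requires $\Omega(d/\varepsilon)$ bits of pretrained weights. This holds for every architecture, even with unlimited computation, and the threshold $c/\sqrt N$ is sharp. We match the bound, up to logarithmic factors, in the architecture of Li et al.: at a depth $L$ that can be as small as $O(\log N)$, the optimal width is $d+\sqrt{d/(\varepsilon L)}$. The proofs rest on two facts: (i) one Barron function can store $d/\varepsilon$ bits that suitable inputs can retrieve, and (ii) a narrow transformer can use the tokens of its prompt as the neurons of a much wider network.

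## 1 Introduction

### 1.1 In-context learning

An in-context learner receives a prompt $(x_1,y_1,\dots,x_N,y_N,x_{N+1})$, where $y_i$ is a noisy value of an unknown function $f$ at $x_i$. It must predict $f(x_{N+1})$ with its weights frozen (Brown et al., 2020; Garg et al., 2022). It therefore has two sources of information. The weights describe the class $\mathcal F$ of possible tasks, and the prompt describes the present task. This paper asks how much the weights must store for a given prompt length.

### 1.2 How large must a universal in-context learner be?

**Prior work: a dimension-free guarantee.** Li et al. (2025) introduced a parameter $C_{\mathcal F}$, which measures the first moment of a common envelope for the Fourier transforms of all tasks. When $C_{\mathcal F}$ and the noise level are bounded, they build a transformer of depth $L$ and width $d+O(n)$ whose risk is of order
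$$\sqrt{\frac{\log N}{N}}+\frac nL+\frac{\log|\mathcal N|}{n}$$
under every input distribution on the unit ball. Here $|\mathcal N|$ is a covering number. For risk $\varepsilon$, this construction uses width $d+O(\varepsilon^{-1}\log|\mathcal N|)$ and depth $O(\varepsilon^{-2}\log|\mathcal N|)$. Its weights store $n$ features in $\mathbb R^d$, chosen according to $\mathcal F$.

**Is that storage necessary?** Lower bounds from approximation theory do not settle this, because the learner can read the target from its prompt. For example, for Hölder classes in fixed dimension, $O(\log N)$ parameters already give the minimax rate (Ching et al., 2026). A lower bound has to exclude every way of combining a partial description in the weights with the evidence in the prompt.

### 1.3 An overview of the main contributions

We prove that risk $\varepsilon\le c/\sqrt N$ requires $\Omega(d/\varepsilon)$ bits of weights. We also construct transformers with $\widetilde O(d/\varepsilon)$ parameters over a wide range of shapes. For classes with $C_{\mathcal F}\le1$ and $d\gtrsim\log^2N$, the results compare as follows.

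| | risk | depth | width |
|---|---|---|---|
| Li et al. (2025) | $O(\sqrt{\log N/N})$ | $\widetilde O(N\log\lvert\mathcal N\rvert)$ | $d+\widetilde O(\sqrt N\log\lvert\mathcal N\rvert)$ |
| sufficient (Theorem 2) | $O(1/(\sqrt N\log N))$ | any $L\gtrsim\log N$ | $\widetilde O(d+N^{1/4}\sqrt{d/L})$ |
| necessary (Corollary 1) | $\le c/\sqrt N$ | any $L$ | $\widetilde\Omega(d+N^{1/4}\sqrt{d/L})$ |

The last two rows concern weights of polylogarithmic precision and a bounded number of heads.

We also obtain a joint law for model size and prompt length. Suppose the tasks lie within Barron-style distance $\rho$ of a shared function. Up to logarithms, the best risk with $S$ bits of weights is then
$$\min\Big\{\frac1{\sqrt N},\frac dS\Big\}+\frac{\rho}{\sqrt N}.$$
In particular, the first $d\sqrt N$ bits of pretraining improve the worst-case risk by at most a constant factor.

### 1.4 Related work

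**Size and entropy.** In fixed dimension, Siegel and Xu (2021) study the entropy of Barron-type balls, and Mao and Xu (2026) interpret such entropies as bit complexity. Ma and Yang (2026) give minimax rates for spectral Barron classes, and size lower bounds for networks that receive no prompt. These results do not give the joint dependence on $d$ and $\varepsilon$ needed here.

Passing from large sup-norm entropy to a shattered set is a classical idea (Alon et al., 1997). The general form loses logarithmic factors, which we cannot afford. We therefore use the multiclass lemma of Natarajan (1989) with a new family of Barron functions.

**Constructions.** Our upper bound borrows the following tools.

- Random features (Rahimi and Recht, 2008) and sampling of zonoids (Bourgain et al., 1989).
- Preconditioning from a subsample (Rudi et al., 2017).
- Newton and Richardson iterations inside transformers (Giannou et al., 2023; Fu et al., 2024; Yan et al., 2026).
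- Tokens as parallel processors (Sanford et al., 2024) and parallel matrix multiplication (Dekel et al., 1981).
- Lookup tables of square-root width, as in Yun et al. (2019).
- The staircase approximation of Barron (1993), and the linearization of logistic attention used by Li et al.

Petrov et al. (2024) let specially designed prefix tokens act as basis functions. Our tokens are ordinary examples, and the model writes the neurons into them. The contribution of our construction is its size, which matches the lower bound.

### 1.5 Notation

The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide universal constants, and a tilde also hides powers of $\log(Nd)$. The letters $c,c_0$ denote small universal constants, and $C,C_0$ large ones. We write $[m]=\{1,\dots,m\}$, $t_+=\max(t,0)$ and $\sigma(t)=1/(1+e^{-t})$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The unit ball of $\mathbb R^d$ is $\mathcal B$, and $\mathrm{clip}$ is projection onto $[-1,1]$.

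## 2 Problem formulation

### 2.1 Setting: in-context learning

The inputs $x_1,\dots,x_{N+1}$ are i.i.d. from an unknown distribution $P$ on $\mathcal B$. The labels are $y_i=f(x_i)+z_i$, with independent standard Gaussian noise. A *predictor* $A$ is any measurable real function of the prompt. Its risk on a class $\mathcal F$ is
$$\mathsf R(A,\mathcal F)=\sup_{f\in\mathcal F}\ \sup_P\ \mathbb E\big(A(x_1,y_1,\dots,x_N,y_N,x_{N+1})-f(x_{N+1})\big)^2 .$$
As in Li et al., the model may depend on $\mathcal F$ and $N$, but not on $f$ or $P$. We work with expected risk, whereas their bound holds with high probability over the examples.

### 2.2 Transformer architecture

We use the architecture and input format of Li et al., with no positional encoding. The input $H\in\mathbb R^{D\times(N+1)}$ has columns, or *tokens*, $(x_i,1,y_i,1,0,\dots,0)$ for $i\le N$, and last column $(x_{N+1},1,0,0,0,\dots,0)$. We call the entry after the label the *flag*.

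Each of the $L$ layers applies
$$H\leftarrow H+\frac1N\sum_{h=1}^M W_V^hH\,\sigma\big((W_Q^hH)^\top W_K^hH\big),\qquad\text{then}\qquad H\leftarrow H+W_2(W_1H)_+ .$$
The activations act entrywise. All matrices are $D\times D$, so there are $(3M+2)LD^2$ weights. The prediction is the last entry of the last column. A weight has *precision $B$* if it lies in $2^{-B}\mathbb Z\cap[-2^B,2^B]$.

### 2.3 Key quantities

**Barron-style parameter.** We write $C_{\mathcal F}\le\rho$ if there is a measure $\mu$ on $\mathbb R^d\setminus\{0\}$ such that
$$\sup_{f\in\mathcal F}|f(0)|+\int\|\omega\|\,\mu(d\omega)\le\rho$$
and every $f\in\mathcal F$ has the form
$$f(x)=f(0)+\mathrm{Re}\int(e^{\mathrm i\omega^\top x}-1)\,\kappa_f(\omega)\,\mu(d\omega),\qquad|\kappa_f|\le1 .$$
Such functions are $\rho$-Lipschitz and bounded by $\rho$ on $\mathcal B$. We abbreviate $C_{\{f\}}$ to $C_f$.

The definition of Li et al. is the case $\mu(d\omega)=\sup_f|\widehat f(\omega)|\,d\omega$. Allowing atoms is only a convenience. Our hard instances are trigonometric sums. Multiplying them by a very wide Gaussian makes them integrable, at an arbitrarily small cost in all the estimates we use.

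Li et al. also treat linear functions formally, through an atom of the gradient's transform at $\omega=0$. Their proof integrates over $\omega\ne0$, and we likewise exclude such atoms.

**Task spread.** Let $\mathfrak F_\rho$ consist of the classes $\mathcal F$ with $C_{\mathcal F}\le1$ for which some $f_0$ satisfies $C_{f_0}\le1$ and $C_{\mathcal F-f_0}\le\rho$. Thus $\mathfrak F_1$ contains every class with $C_{\mathcal F}\le1$, and $\mathfrak F_0$ contains the single tasks. Throughout, $\rho\in\{0\}\cup[N^{-1/3},1]$.

**Risk with $S$ bits.** An architecture with $S$ bits of weights is a set $\mathcal A$ of at most $2^S$ predictors. Pretraining selects one of them, knowing $\mathcal F$. The best achievable risk is
$$\mathsf R^\star_\rho(S)=\inf_{|\mathcal A|\le2^S}\ \sup_{\mathcal F\in\mathfrak F_\rho}\ \min_{A\in\mathcal A}\mathsf R(A,\mathcal F).$$

## 3 Main results: the optimal size of in-context learners

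**Theorem 1 (lower bound).** *Let $0<\varepsilon\le c_0/\sqrt N$ and $d\ge C_0\log^2(1/\varepsilon)$. For every set $\mathcal A$ of predictors with $\log|\mathcal A|\le c_0d/\varepsilon$, there is a function $f$ with $C_f\le1$ such that*
$$\mathsf R(A,\{f\})>\varepsilon\qquad\text{for every }A\in\mathcal A .$$

**Theorem 2 (construction).** *Let $N\ge C_0$, $1/N\le\varepsilon\le1/\sqrt N$ and*
$$L\ge C_0\big(1+\varepsilon^{-3/2}/N\big)\log N.\tag{1}$$
*For every $\mathcal F\in\mathfrak F_\rho$ there is a transformer $A$ with the following properties.*

*i) It has $L$ layers, two heads per layer, precision $O(\log^2(Nd))$, and width*
$$D\lesssim d+\Big(1+\sqrt{\frac d{\varepsilon L}}\Big)\log^4N.$$
*Only $O(d\varepsilon^{-1}\log^2N)$ of its weights, in fixed positions, depend on $\mathcal F$.*

*ii) Its risk satisfies $\mathsf R(A,\mathcal F)\lesssim\varepsilon+\dfrac{\rho}{\sqrt N\log N}$.*

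Condition (1) reads $L\gtrsim\log N$ whenever $\varepsilon\ge N^{-2/3}$. The next two consequences are proved in Appendix B.

**Corollary 1 (transformer size).** *Let $\varepsilon\le c/\sqrt N$ and $d\ge C\log^2(1/\varepsilon)$. Suppose each class in $\mathfrak F_\rho$ admits a transformer of risk at most $\varepsilon$ with depth $L$, width $D$ and $M$ heads.*

*i) If the weights have precision $B\ge1$, then $MLD^2B\gtrsim d/\varepsilon$.*

*ii) If the weights are real numbers bounded by $W_{\max}\ge2$, then $ML^3D^2\log(W_{\max}MD/\varepsilon)\gtrsim d/\varepsilon$.*

**Corollary 2 (size and prompt length).** *For $N\ge C$, $d\ge C\log^2N$ and $0\le S\le dN$,*
$$\min\Big\{\frac1{\sqrt N},\frac dS\Big\}+\frac{\rho}{\sqrt N\log N}\ \lesssim\ \mathsf R^\star_\rho(S)\ \lesssim\ \min\Big\{\frac1{\sqrt N},\frac{d\log^4(Nd)}S\Big\}+\frac{\rho}{\sqrt N\log N}.$$

**A plateau in model size.** Corollary 2 gives $\mathsf R^\star_\rho(S)\asymp N^{-1/2}$ for all $S\le d\sqrt N$, with no logarithmic gap. In particular, the condition $\varepsilon\le c_0/\sqrt N$ in Theorem 1 is sharp up to its constant. Beyond the plateau, the risk decreases as $d/S$, up to logarithms, until it reaches the statistical limit. The total gain is a factor $\log N$ when $\rho=1$, and a power of $N$ when $\rho$ is polynomially small.

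**Depth and width are interchangeable.** Take $d\ge C\log^2N$ and
$$C\Big(\frac1N+\frac{\rho}{\sqrt N\log N}\Big)\le\varepsilon\le \frac c{\sqrt N}.$$
Use the number of heads and the precision in Theorem 2. At every depth allowed by (1), with a larger constant, the least width that achieves risk $\varepsilon$ is
$$\widetilde\Theta\Big(d+\sqrt{\frac d{\varepsilon L}}\Big).$$
So the optimal parameter count is $\widetilde\Theta(d/\varepsilon)$ at all such depths up to $1/(d\varepsilon)$. After that point the width is determined by the input dimension.

**Comparison with Li et al.** The covering number is not needed in either the depth or the width. The width can also be far below the number of features. For $\rho=1$, polylogarithmic $d$ and logarithmic depth, the optimal width is $N^{1/4+o(1)}$, although the model uses $N^{1/2+o(1)}$ features. What cannot be removed, below risk $c/\sqrt N$, is storage equivalent to $1/\varepsilon$ vectors in $\mathbb R^d$.

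**Where the dimension comes from.** If $P$ is fixed in advance, then $O(1/\varepsilon)$ bits describe any single task to squared error $\varepsilon$, in every dimension (Appendix B.2). The factor $d$ is therefore the cost of serving all input distributions with one set of weights. No argument based on one fixed distribution can prove Theorem 1.

## 4 Analysis

Steps 1 and 2 prove Theorem 1, and Steps 3 to 6 prove Theorem 2. The lemmas are proved in Appendix A.

**Step 1: storing a table in a Barron function.** We build functions that store $m$ symbols of about $d$ bits each. A suitable input tests any proposed value of any one symbol, with margin of order $m^{-1/2}$.

**Lemma 1.** *Let $m=2^q$ with $q\ge1$, let $k=d-q$, and assume $\min(m,k)\ge(160q)^2$. Set $Q=\lceil e^{k/200}\rceil$ and $\delta=1/(11\sqrt m)$. There exist points $x_{a,b}\in\mathcal B$ for $a\in[m]$ and $b\in[Q]$, a set $\mathcal C\subset[Q]^m$ with $|\mathcal C|\ge Q^m/2$, and functions $(f_{\mathbf c})_{\mathbf c\in\mathcal C}$ with $C_{f_{\mathbf c}}\le1$, such that*
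$$f_{\mathbf c}(x_{a,b})\in\begin{cases}[0.45\delta,\ 3\delta]&\text{if }c_a=b,\\ [-3\delta,\ 0.25\delta]&\text{if }c_a\ne b.\end{cases}$$

A separate bump for each symbol would give margin only of order $1/m$. The larger margin comes from storing the Walsh transform of the table in the frequencies.

**Step 2: choosing the input distribution against the predictor.** If $\mathcal A$ is small, one predictor must serve many tables. We then find inputs on which those tables realize every binary pattern. The first lemma below is a form of Natarajan's lemma, and the second is a Fano-type inequality.

**Lemma 2.** *Let $Q>16$, let $4$ divide $m$, and let $\mathcal H\subset[Q]^m$ have $|\mathcal H|\ge Q^{3m/4}$. There are a set $I\subset[m]$ of size $m/4$ and symbols $(b_a)_{a\in I}$ such that the patterns $(\mathbf 1\{c_a=b_a\})_{a\in I}$, $\mathbf c\in\mathcal H$, exhaust $\{0,1\}^I$.*

**Lemma 3.** *Fix $P$ and functions $(f_s)_{s\in\{0,1\}^V}$ with $\|f_s\|_{L^2(P)}\le\Delta$. Suppose that for every $s$, an estimator $\widehat s$ based on $N$ examples from $f_s$ makes at most $V/8$ coordinate errors in expectation. Then $N\Delta^2/2\ge V/16-\log2$.*

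*Proof of Theorem 1.* Let $m=2^q$ be the largest power of two not exceeding $10^{-5}/\varepsilon$. For small $c_0$ and large $C_0$, Lemma 1 applies, and
$$m\ge\max(3\sqrt N,128),\qquad\varepsilon<\delta^2/800,\qquad2|\mathcal A|\le e^{mk/800}\le Q^{m/4}.$$
Suppose the conclusion fails. By pigeonhole, one predictor $A$ has $\mathsf R(A,\{f_{\mathbf c}\})\le\varepsilon$ for all $\mathbf c$ in a set $\mathcal H\subset\mathcal C$ of size at least $Q^{3m/4}$.

Take $I$ and $(b_a)$ from Lemma 2, and let $P$ be uniform on $\{x_{a,b_a}:a\in I\}$. For each $s\in\{0,1\}^I$, choose $\mathbf c\in\mathcal H$ with pattern $s$ and put $f_s=f_{\mathbf c}$. Given the examples, set $\widehat s_a=1$ exactly when the prediction of $A$ at $x_{a,b_a}$ is at least $0.35\delta$.

A wrong coordinate forces squared error at least $\delta^2/100$ at the corresponding point. The expected number of wrong coordinates is therefore at most $100\varepsilon|I|/\delta^2\le|I|/8$. Lemma 3, with $\Delta=3\delta$ and $V=m/4$, gives
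$$\frac m{64}-\log2\ \le\ \frac{9N}{242m}\ \le\ \frac m{242}.$$
This is false for $m\ge128$. ∎

**Step 3: features that attention can evaluate.** A *unit of resolution $\tau$* is a function
$$\phi(x)=\sum_{l=0}^{\tau-1}\mathrm{Re}(\beta\zeta^l)\,\sigma(\tau u^\top x+\tau-2l),\tag{2}$$
where $\|u\|\le1$ and $\beta,\zeta\in\mathbb C$ satisfy $|\beta|\lesssim1$ and $|\zeta|=1$. A unit consists of $\tau$ logistic neurons but is described by only $d+4$ real numbers.

**Lemma 4.** *Let $C_{\mathcal G}\le\rho$, and let $n\ge2$ and $\tau\ge\sqrt n$ be integers. There is a map $\Phi:\mathcal B\to\mathbb R^n$ with $\|\Phi(x)\|\le1$, whose coordinates are units of resolution $\tau$, such that:*

*i) each $g\in\mathcal G$ admits $\theta$ with $\|\theta\|\lesssim\rho$ and $\sup_{\mathcal B}|g-\theta^\top\Phi|\lesssim\rho/\sqrt n$;*

*ii) for every $P$ and $\lambda\in[1/n,1/2]$, the matrix $\Sigma=\mathbb E_P\Phi\Phi^\top$ satisfies*
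$$\mathrm{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\lesssim\frac1{\lambda\log^2(1/\lambda)}.$$

We apply the lemma twice, each time with the least admissible power of two as resolution.

First apply it to $\{f_0\}$ with $n_0$ units, where $n_0$ is the least power of two that is at least $1/\varepsilon$. This gives a sum $\widetilde f_0$ of $n_0$ units with $\sup_{\mathcal B}|f_0-\widetilde f_0|\lesssim\sqrt\varepsilon$.

If $\rho>0$, apply it also to $\mathcal F-f_0$, where $n$ is the least power of two that is at least $300\sqrt N\log^2N$. From now on $\Phi$ denotes this second map. If $\rho=0$, everything involving $\Phi$ is omitted.

**Step 4: estimating the task-specific part.** Put $\lambda=1/(\rho\sqrt N\log N)$ and $\Phi_i=\Phi(x_i)$. Define
$$\widehat\Sigma_\lambda=\frac1N\sum_{i\le N}\Phi_i\Phi_i^\top+\lambda I,\qquad\widetilde\Sigma_\lambda=\frac1n\sum_{i\le n}\Phi_i\Phi_i^\top+\lambda I,\qquad\widehat v=\frac1N\sum_{i\le N}\big(y_i-\widetilde f_0(x_i)\big)\Phi_i .$$
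The full $N\times n$ feature matrix need not fit in the hidden state. We therefore form only $\widetilde\Sigma_\lambda$ and use it as a preconditioner. With $T=\lceil20\log N\rceil$, run $T$ steps of each recursion
$$\begin{aligned}Z_0&=I/2,&Z_{t+1}&=2Z_t-Z_t\widetilde\Sigma_\lambda Z_t,\\ \theta_0&=0,&\theta_{t+1}&=\theta_t+Z_T(\widehat v-\widehat\Sigma_\lambda\theta_t).\end{aligned}\tag{3}$$
The estimate is $\widehat f=\mathrm{clip}(\widetilde f_0+\theta_T^\top\Phi)$.

**Lemma 5.** *Order the examples by any random permutation that is independent of the inputs. Then*
$$\mathbb E\|\widehat f-f\|^2_{L^2(P)}\lesssim\varepsilon+\frac\rho{\sqrt N\log N}.$$
*With probability $1-O(1/N)$, all labels and all iterates in (3) are bounded by $N^{O(1)}$.*

**Step 5: running the estimator in a narrow transformer.** The tokens first give themselves distinct addresses, using the noise in the labels. Each token then loads one neuron of (2) from a table in the weights. Logistic attention evaluates these neurons at all inputs at once. The matrices in (3) are spread over the tokens in short blocks.

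**Lemma 6.** *There is a transformer satisfying Theorem 2(i) whose output always lies in $[-1,1]$ and, with probability $1-O(1/N)$, is within $1/N$ of $\widehat f(x_{N+1})$. Here $\widehat f$ uses an ordering as in Lemma 5, defined on an enlarged probability space, and is independent of $x_{N+1}$.*

**Step 6: combining the pieces.** Since $|f|\le1$, the exceptional event in Lemma 6 contributes $O(1/N)$ to the risk. The risk is thus at most $2\mathbb E\|\widehat f-f\|^2_{L^2(P)}+O(1/N)$. Lemma 5 and $\varepsilon\ge1/N$ complete the proof of Theorem 2. ∎

## 5 Discussion

In high dimension, $N^{-1/2}$ is the rate available with no knowledge of the class beyond $C_{\mathcal F}\le1$. A risk $\varepsilon$ below this level costs $\widetilde\Theta(d/\varepsilon)$ bits, down to the statistical limit, and transformers of many shapes attain that cost.

Several questions remain open. Above $N^{-1/2}$, a lower bound on size would need a computational argument, since one fixed predictor already suffices. We do not know whether depth $o(\log N)$ is possible at the optimal size. For real weights of unlimited precision, Corollary 1(ii) matches our construction at polylogarithmic depth but leaves a gap for much deeper models. Finally, our construction uses the continuity of the noise to create addresses, and we do not study whether training finds these weights.

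## Appendix A: Proofs of the key lemmas

### A.1 Proof of Lemma 1

Identify $[m]$ with $\{0,1\}^q$. Write $\chi_j(a)=(-1)^{j^\top a}$ and $\alpha=q/\sqrt k$. For vectors $w=(w_a)_{a\in[m]}$ in $\mathbb R^k$, define
$$g_j=\frac1{\sqrt m}\sum_a\chi_j(a)w_a,\qquad\omega_j=(2\pi\sqrt q\,j,\ 2\alpha g_j),\qquad f^w(x)=\frac1{11mq}\sum_j\sin(\omega_j^\top x).$$

**The Barron parameter.** Suppose $\|w_a\|\le2\sqrt k$ for all $a$. Parseval's identity and Cauchy–Schwarz give $\sum_j\|g_j\|\le2m\sqrt k$. Hence $\sum_j\|\omega_j\|\le(2\pi+4)mq$, and so $C_{f^w}\le(2\pi+4)/11<1$.

**Reading the table.** For $v\in\{\pm1\}^k$, let $x(a,v)=\big(a/(2\sqrt q),\,v/(2\sqrt k)\big)\in\mathcal B$. With $t_j=g_j^\top v/\sqrt k$, we have $\sin(\omega_j^\top x(a,v))=\chi_j(a)\sin(\alpha t_j)$. Set $r(t)=\sin(\alpha t)/\alpha-t$. Walsh inversion gives
$$f^w(x(a,v))=\delta\Big(\frac{w_a^\top v}k+E(a,v)\Big),\qquad E(a,v)=\frac1{\sqrt{mk}}\sum_j\chi_j(a)\,r(t_j).\tag{4}$$

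**The nonlinear error.** Let the $w_a$ be independent standard Gaussian vectors. By orthogonality, so are the $g_j$. For fixed $(a,v)$, the terms $\chi_j(a)r(t_j)$ are then independent and symmetric, with $t_j$ standard Gaussian and $|r(t)|\le\alpha t^2/2$. For $0\le\eta\le1$,
$$\mathbb E\exp\Big(\frac{\eta\,r(t_j)}{2\alpha}\Big)\le\mathbb E\cosh(\eta t_j^2/4)\le1+\eta^2\big(\mathbb E\cosh(t_j^2/4)-1\big)\le e^{\eta^2},$$
where the last step uses $\mathbb Ee^{t_j^2/4}=\sqrt2$.

Take $\eta=\min(1,\sqrt{k/m})$. Then $m\eta^2\le k$ and $\eta\sqrt{mk}/\alpha=k\sqrt{\min(m,k)}/q\ge160k$. The Chernoff bound gives
$$\mathbb P\big(|E(a,v)|>1/20\big)\le2\exp\Big(m\eta^2-\frac{\eta\sqrt{mk}}{40\alpha}\Big)\le2e^{-3k}.$$
Call $w$ *good* if $|E(a,v)|\le1/20$ for all $m2^k$ pairs $(a,v)$. By a union bound, $w$ is good with probability at least $1-e^{-k}$.

**The codebook.** Draw independent standard Gaussian vectors $w_{a,b}$ for $a\in[m]$ and $b\in[Q]$. Let $v_{a,b}$ be the sign vector of $w_{a,b}$. Consider the inequalities
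$$\|w_{a,b}\|\le2\sqrt k,\qquad w_{a,b}^\top v_{a,b}\ge k/2,\qquad w_{a,b'}^\top v_{a,b}\le k/5\quad(b'\ne b).\tag{5}$$
By Gaussian concentration, each fails with probability at most $e^{-k/50}$. For the second, note that the $\ell_1$ norm is $\sqrt k$-Lipschitz and has mean $k\sqrt{2/\pi}$. The probability that any of them fails is at most $3mQ^2e^{-k/50}\le12me^{-k/100}<1/2$.

Let $\mathcal C$ be the set of $\mathbf c$ for which $w(\mathbf c)=(w_{a,c_a})_a$ is good. Each $w(\mathbf c)$ is standard Gaussian, so Markov's inequality gives $\mathbb P(|\mathcal C|<Q^m/2)\le2e^{-k}<1/2$.

Fix a codebook satisfying (5) and $|\mathcal C|\ge Q^m/2$. Put $f_{\mathbf c}=f^{w(\mathbf c)}$ and $x_{a,b}=x(a,v_{a,b})$. The stated ranges follow from (4) and (5). ∎

### A.2 Proof of Lemma 2

A *box* is a set $I\subset[m]$ together with a two-element set $T_a\subset[Q]$ for each $a\in I$. Say that $\mathcal H$ shatters the box if its projection onto $I$ contains $\prod_{a\in I}T_a$. We show by induction that a nonempty $\mathcal H$ shatters at least $|\mathcal H|$ boxes.

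A singleton shatters the box with $I=\emptyset$. Otherwise, split $\mathcal H$ according to the value of a nonconstant coordinate $a$. No part shatters a box involving $a$. Suppose a box is shattered by exactly $t\ge1$ parts. Then $\mathcal H$ shatters it, and also shatters $\binom t2$ extensions of it to the coordinate $a$. Different boxes have different extensions, and $1+\binom t2\ge t$. Summing over boxes completes the induction.

At most $2^mQ^{m/2}<Q^{3m/4}$ boxes have $|I|\le m/4$, so a larger box is shattered. Restrict it to $m/4$ coordinates and choose any $b_a\in T_a$. ∎

### A.3 Proof of Lemma 3

Let $\mathbb P_s$ and $\mathbb P_\circ$ be the laws of the examples under $f_s$ and under the zero function. Let $\mathcal E_s$ be the event that $\widehat s$ differs from $s$ in at most $V/4$ places. Markov's inequality gives $\mathbb P_s(\mathcal E_s)\ge1/2$.

A Hamming ball of radius $V/4$ contains at most a fraction $e^{-V/8}$ of the cube. Averaging over $s$, some $s$ therefore has $\mathbb P_\circ(\mathcal E_s)\le e^{-V/8}$. By data processing,
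$$\frac{N\Delta^2}2\ge\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_\circ)\ge\mathbb P_s(\mathcal E_s)\log\frac1{\mathbb P_\circ(\mathcal E_s)}-\log2\ge\frac V{16}-\log2.\qquad∎$$

### A.4 Proof of Lemma 4

We use the contraction inequality (Ledoux and Talagrand, 1991). If the functions $p_j$ are 1-Lipschitz and vanish at zero, and the $\epsilon_j$ are independent signs or standard Gaussians, then for any bounded set of vectors $t$,
$$\mathbb E\sup_t\Big|\sum_j\epsilon_jp_j(t_j)\Big|\le2\,\mathbb E\sup_t\Big|\sum_j\epsilon_jt_j\Big|.\tag{6}$$

**Sampling.** Define
$$p_{R,\vartheta}(t)=\frac{\cos(Rt+\vartheta)-\cos\vartheta}R.$$
This function is 1-Lipschitz, vanishes at zero, and is bounded by $\min(1,2/R)$ on $[-1,1]$. For $\xi=(\omega,\vartheta)$, where $\omega=Ru$ and $\|u\|=1$, put $\psi_\xi(x)=p_{R,\vartheta}(u^\top x)$.

Let $\Lambda$ be the product of the normalized measure $\|\omega\|\mu(d\omega)$ and the uniform law on $\{0,\pi/2\}$. If $\mu=0$, any $\Lambda$ will do. Every $g\in\mathcal G$ equals $g(0)+2\rho\int a(\xi)\psi_\xi\,\Lambda(d\xi)$ for some real function $a$ with $|a|\le1$.

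Draw $\xi_1,\dots,\xi_{n'}$ independently from $\Lambda$, where $n'=n-1$. Consider the convex set $\{\frac1{n'}\sum_ja_j\psi_{\xi_j}:|a_j|\le1\}$. By Hahn–Banach, its sup-norm distance from any such integral $\int a\psi\,d\Lambda$ is at most
$$\sup_\nu\Big(\int|\nu(\psi_\xi)|\,\Lambda(d\xi)-\frac1{n'}\sum_j|\nu(\psi_{\xi_j})|\Big).$$
Here $\nu$ ranges over signed measures on $\mathcal B$ of total variation at most one. This bound does not depend on $g$. By symmetrization and two applications of (6), its expectation is at most
$$\frac4{n'}\mathbb E\sup_{x\in\mathcal B}\Big|\sum_j\epsilon_j\psi_{\xi_j}(x)\Big|\le\frac8{n'}\mathbb E\Big\|\sum_j\epsilon_ju_j\Big\|\le\frac8{\sqrt{n'}}.$$
Fix a sample for which the bound is at most $8/\sqrt{n'}$, and write $\psi_{\xi_j}(x)=p_j(u_j^\top x)$.

**Conversion to units.** With $t_l=-1+2l/\tau$, set
$$\widetilde p_j(t)=\sum_{l=0}^{\tau-1}\big(p_j(t_{l+1})-p_j(t_l)\big)\,\sigma(\tau(t-t_l)).$$
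The coefficients have the form $\mathrm{Re}(\beta\zeta^l)$, with $\zeta=e^{2\mathrm iR_j/\tau}$ and $|\beta|\le2/\tau$. In particular, $|\widetilde p_j|\le2$.

Replacing $\sigma$ by the step function changes the sum by at most $(2/\tau)\sum_le^{-\tau|t-t_l|}\le5/\tau$. The resulting sum telescopes, which gives
$$|\widetilde p_j(t)-p_j(t)+p_j(-1)|\le7/\tau\qquad\text{for }|t|\le1 .$$
Put $\phi_j(x)=\widetilde p_j(u_j^\top x)/(4\sqrt n)$ for $j<n$. Put $\phi_n=1/2$, which is a unit with $u=0$ and $\zeta=1$. Then $\|\Phi\|\le1$. Part (i) follows with $\theta_j=8\rho a_j\sqrt n/n'$ for $j<n$, and with $\theta_n=O(\rho)$ collecting the constants.

**The trace bound.** Let $\Psi:\mathbb R^n\to L^2(P)$ map $\theta$ to $\theta^\top\Phi$, so that $\Psi^*\Psi=\Sigma$. Fix $R>0$ and write $\Psi=\Psi_0+\Psi_1+\Psi_2$, where:

- $\Psi_0$ contains $\phi_n$ and the constants $-p_j(-1)/(4\sqrt n)$, and has rank one;
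- $\Psi_1$ contains the functions $p_j(u_j^\top x)/(4\sqrt n)$ with $R_j\le R$;
- $\Psi_2$ is the remainder, and has Hilbert–Schmidt norm at most $2/R+7/\tau$.

For $R_j\le R$, expand $p_j(t)=\sum_{h\ge1}p_{jh}t^h$, where $|p_{jh}|\le R^{h-1}/h!$. The degree-$h$ part of $\Psi_1$ is the composition of
$$\theta\mapsto\frac1{4\sqrt n}\sum_{j:R_j\le R}\theta_jp_{jh}u_j^{\otimes h}\qquad\text{and}\qquad U\mapsto\langle U,x^{\otimes h}\rangle .$$
These maps have Hilbert–Schmidt norms at most $R^{h-1}/h!$ and $1$. Hence $\Psi_1$ has nuclear norm at most $e^R$. At most $e^R/\sqrt\lambda$ of its singular values exceed $\sqrt\lambda$, and the squares of the others sum to at most $e^R\sqrt\lambda$.

For any operator $\Psi'$, the Eckart–Young theorem bounds the trace in (ii) by $\mathrm{rank}(\Psi')+\|\Psi-\Psi'\|_{\rm HS}^2/\lambda$. Let $\Psi'$ be $\Psi_0$ plus the part of $\Psi_1$ with singular values above $\sqrt\lambda$. The trace is then at most
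$$1+\frac{3e^R}{\sqrt\lambda}+\frac2\lambda\Big(\frac2R+\frac7\tau\Big)^2 .$$
Take $R=\frac14\log(1/\lambda)$ and use $\tau^2\lambda\ge1$. ∎

### A.5 Proof of Lemma 5

The case $\rho=0$ is immediate. For $\rho>0$ we use the matrix Chernoff bound (Tropp, 2012). If independent $n\times n$ matrices satisfy $0\preceq X_i\preceq\gamma I$ and $\sum_i\mathbb EX_i=I$, then
$$\mathbb P\Big(\Big\|\sum_iX_i-I\Big\|>\frac14\Big)\le2ne^{-1/(48\gamma)}.$$
Let $\Sigma_\lambda=\Sigma+\lambda I$. Apply the bound to the averages of $\Sigma_\lambda^{-1/2}(\Phi_i\Phi_i^\top+\lambda I)\Sigma_\lambda^{-1/2}$ over $i\le n$ and over $i\le N$, with $\gamma=2/(n\lambda)$. Since $n\lambda\ge300\log N$, the event
$$\mathcal E=\Big\{\tfrac34\Sigma_\lambda\preceq\widehat\Sigma_\lambda\preceq\tfrac54\Sigma_\lambda,\quad\tfrac34\Sigma_\lambda\preceq\widetilde\Sigma_\lambda\preceq\tfrac54\Sigma_\lambda,\quad\max_i|y_i|\le N\Big\}$$
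has probability $1-O(1/N)$.

**Statistical error.** Let $\widehat\theta=\widehat\Sigma_\lambda^{-1}\widehat v$. By Lemma 4, $f-\widetilde f_0=\theta^\top\Phi+r$, where $\|\theta\|\lesssim\rho$ and $\|r\|_\infty^2\lesssim\varepsilon+\rho^2/n$. Then
$$\widehat\Sigma_\lambda(\widehat\theta-\theta)=-\lambda\theta+\frac1N\sum_ir(x_i)\Phi_i+\frac1N\sum_iz_i\Phi_i .$$
In the $\widehat\Sigma_\lambda^{-1}$-norm, the first two terms are at most $\sqrt\lambda\|\theta\|$ and $\|r\|_\infty$. On $\mathcal E$, the squared norm of the third is at most $4/3$ times its squared $\Sigma_\lambda^{-1}$-norm. The latter has expectation $\mathrm{tr}(\Sigma\Sigma_\lambda^{-1})/N$.

On $\mathcal E$ we also have $\Sigma\preceq\frac43\widehat\Sigma_\lambda$. Since $\log(1/\lambda)\asymp\log N$, Lemma 4(ii) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat\theta-\theta\|_\Sigma^2\big]\lesssim\varepsilon+\lambda\rho^2+\frac1{N\lambda\log^2N}\lesssim\varepsilon+\frac\rho{\sqrt N\log N}.$$

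**Iteration error.** We have $\lambda I\preceq\widetilde\Sigma_\lambda\preceq2I$ and $I-\widetilde\Sigma_\lambda Z_t=(I-\widetilde\Sigma_\lambda/2)^{2^t}$. Hence $0\preceq Z_t\preceq\widetilde\Sigma_\lambda^{-1}$ for all $t$, and $Z_T\succeq\frac12\widetilde\Sigma_\lambda^{-1}$.

On $\mathcal E$, the spectrum of $\widehat\Sigma_\lambda^{1/2}Z_T\widehat\Sigma_\lambda^{1/2}$ therefore lies in $[3/10,5/3]$. It follows that
$$\sqrt\lambda\,\|\theta_t-\widehat\theta\|\le\|\theta_t-\widehat\theta\|_{\widehat\Sigma_\lambda}\le0.7^t\|\widehat\theta\|_{\widehat\Sigma_\lambda}\lesssim0.7^tN .$$
So all iterates are bounded by $N^{O(1)}$, and $\|\theta_T-\widehat\theta\|\le1/N$. Clipping cannot increase the error, and it limits the contribution of $\mathcal E^c$ to $O(1/N)$. ∎

### A.6 Proof of Lemma 6

Let $K=Nd$, and let $N'$ be the power of two in $(N/2,N]$. Let $r$ be the largest power of two not exceeding $\min\{N',L/(C\log N)\}$. We call a group of rows of $H$ a *register*. Large operations will be split into at most $r$ rounds.

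#### A.6.1 Creating addresses

Let $J=\lceil3\log_2N\rceil$. Feed-forward layers compute $h_i$ exactly, by applying the tent map $t\mapsto1-|2t-1|$ a total of $J$ times to $(y_i+N')/(2N')$.

Given $x_i$, this starting value has a Gaussian density of total variation at most $2N$, with exponentially small mass outside $[0,1]$. Averaging the density over dyadic intervals of length $2^{-J}$ changes it by at most $2N2^{-J}$ in $L^1$. The iterated tent map sends each such interval in $[0,1]$ affinely onto $[0,1]$. Thus the conditional law of $h_i$ is within $O(N^{-2})$ of uniform in total variation.

By coupling, with probability $1-O(1/N)$ the $h_i$ equal independent uniform variables that are independent of the inputs. These uniform variables define the ordering in the lemma. With probability $1-O(1/N)$, they are pairwise at least $N^{-3}$ apart.

One attention head, whose value is $N$ times the flag, gives token $i'$ the sum $\sum_{i\le N}\sigma(N^4(h_{i'}-h_i))$. After subtracting $1/2$, this is within $1/10$ of the token's rank in $\{0,\dots,N-1\}$.

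Suppose $t$ is within $1/10$ of an integer in $[0,2^{a+1})$. The leading bit of that integer is exactly the projection of $2(t-2^a)+3/2$ onto $[0,1]$. Subtracting $2^a$ times this bit and repeating extracts all bits in $O(\log N)$ feed-forward layers. The query sets its bits to zero using its flag. The bits and the flag form the token's *address*, which is exact and is never changed afterwards.

#### A.6.2 Two kinds of instructions

*Local instructions* are feed-forward layers. Since $t=t_+-(-t)_+$, they can form linear combinations of registers and clear a register exactly. Let $\nu$ count the mismatches between some address bits and a fixed string. Then $(1-\nu)_+$ is the indicator of a match. For $|t|\le\Gamma_0$, the expression
$$(t-\Gamma_0\nu)_+-(-t-\Gamma_0\nu)_+$$
equals $t$ on a match and zero otherwise. We call this *gating*, and take $\Gamma_0=K^{O(1)}$ sufficiently large.

*Attention instructions* add to a register of each target token $i'$ the sum
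$$\sum_{i\sim i'}v_i\,\kappa(t_{ii'}),\qquad\text{where }\kappa=\sigma\text{ or }\kappa(t)=t .\tag{7}$$
The value $v_i$ is linear in the source token $i$, and the score $t_{ii'}$ is bilinear in the two tokens. The relation $i\sim i'$ is a conjunction of equalities. Each equality compares an address bit of the source with one of the target, or an address bit with a constant.

The number $\nu$ of violated equalities is bilinear in the two tokens, because both contain the constant 1. For $\kappa=\sigma$, use one head with score $t_{ii'}-\Gamma\nu$. For $\kappa(t)=t$, use two heads to form
$$4\Gamma\big[\sigma(t_{ii'}/\Gamma-\Gamma\nu)-\sigma(-\Gamma\nu)\big].$$
This equals $t_{ii'}+O(t_{ii'}^2/\Gamma)$ when $\nu=0$, and is exponentially small in $\Gamma$ otherwise. The value matrix absorbs the normalization $1/N$.

Consequently, if the coefficients and registers are bounded by $K^{O(1)}$, one layer performs any instruction to accuracy $\xi$ with precision $O(\log(K/\xi))$. It suffices to round the coefficients and to take for $\Gamma$ a power of two of size $(K/\xi)^{O(1)}$. Registers that are not written remain exactly unchanged.

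Instruction (7) can copy and sum registers between tokens. With equal source and target addresses, it multiplies two numbers held by one token. Below, a tuple such as $(j,l)$ denotes the example token whose address concatenates those indices, counted from zero. A token can have several roles, in separate registers. Tokens with no role in an instruction are masked or gated out.

#### A.6.3 The program

**Table lookup.** Consider a table of $n'$ rows with $d+4$ numbers each, where $n'$ is a power of two. Each token wants the row indexed by a field $j$ of its address. Split $j=(j_1,j_2)$, where $j_2$ takes $p\asymp\max(1,\sqrt{n'/d})$ values.

One feed-forward layer forms the $n'/p$ indicators of $j_1$, and its output matrix writes the corresponding $p$ rows. A second layer gates them by $j_2$. This uses width $O(d+\sqrt{n'd})$, and each table entry occurs as one weight.

**Loading and evaluating units.** Token $(j,l)$ looks up $(u_j,\beta_j,\zeta_j)$. It computes $\gamma_{jl}=\mathrm{Re}(\beta_j\zeta_j^l)$ by repeated squaring, gated by the bits of $l$. This takes $O(\log N)$ instructions. The token now represents one neuron of (2), and its score against a token holding $x$ is
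$$\tau u_j^\top x+\tau-2l,\tag{8}$$
which is bilinear.

To evaluate $\widetilde f_0$, divide its units into at most $r$ groups of $\max(1,n_0/r)$ units. The resolution is $O(\varepsilon^{-1/2})$, so (1) ensures that each group has at most $N'$ neurons. For each group, load the neurons and apply (7) with score (8) and values $\gamma_{jl}$, taking all tokens as targets. The accumulated result at token $i$ is $\widetilde f_0(x_i)$, including at the query.

The map $\Phi$ has $O(n^{3/2})\le N'$ neurons, which are all kept in place. We look up their parameters in at most $r$ rounds and then compute the $\gamma_{jl}$. Vectors in $\mathbb R^n$ are stored with coordinate $j$ at token $j$. Each of the following takes $O(1)$ instructions.

- *Computing $\theta^\top\Phi(x_i)$ at every token.* Neuron $(j,l)$ fetches $\theta_j$ and multiplies it by $\gamma_{jl}$. All tokens then attend to the neurons with score (8).
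- *Computing $\sum_{i\le N}a_i\Phi_i$, where token $i$ holds $a_i$.* Each neuron attends to the examples with score (8) and values $a_i$, and multiplies the result by $\gamma_{jl}$. Token $j$ sums over $l$.

**Storing matrices.** Let $w$ be the least power of two with
$$w\ge\max\Big\{\frac{n^2}{N'},\ \frac{n^{3/2}}{\sqrt{rN'}}\Big\}.$$
Then $w\le n$ for large $N$, and $w\lesssim\log^4N+N^{1/4}r^{-1/2}\log^3N$. Divide the $n$ indices into consecutive blocks of length $w$.

An $n\times n$ matrix $X$ is stored by giving token $(i,J)$ the part $X_{i,J}$ of row $i$ in block $J$. This uses $n^2/w\le N'$ tokens. Write $e(j)\in\mathbb R^w$ for the basis vector with index $j\bmod w$. Local instructions compute $e(j)$ from an address. They also produce the identity matrix, by comparing two address fields and gating. Three further operations take $O(1)$ instructions each.

- *Forming $X_{ij}=\phi_j(x_i)$ for the first $n$ examples.* Token $(i,J)$ fetches $x_i$. It attends to the neurons $(j,l)$ with $j\in J$, using score (8) and values $\gamma_{jl}e(j)$.
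- *Transposing.* Token $(j,I)$ attends linearly to the tokens $(i,J)$ with $i\in I$ and $j\in J$. It uses score $\langle X_{i,J},e(j)\rangle$ and value $e(i)$.
- *Multiplying by a vector $v$.* Token $(i,J)$ attends linearly to the tokens $j\in J$, using score $\langle X_{i,J},e(j)\rangle$ and value $v_j$. Token $i$ sums over $J$.

**Multiplying matrices.** The product $XY$ consists of $n^3/w^2\le rN'$ jobs $(i,J,J')$. Assign up to $N'$ jobs to the tokens in each round. Every bit of a job's label is then either an address bit or a constant of the round.

The token with job $(i,J,J')$ first fetches $X_{i,J}$. It attends linearly to the tokens $(j,J')$ with $j\in J$, using score $\langle X_{i,J},e(j)\rangle$ and value $Y_{j,J'}$. This produces $\sum_{j\in J}X_{ij}Y_{j,J'}$. Token $(i,J')$ adds up these results, and the scratch registers are cleared. A product therefore takes $O(r)$ instructions.

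**Running the estimator.** Compute $\widetilde\Sigma_\lambda=X^\top X/n+\lambda I$ and then $Z_T$. Run the second recursion in (3), using
$$\widehat v-\widehat\Sigma_\lambda\theta=\frac1N\sum_{i\le N}\big(y_i-\widetilde f_0(x_i)-\theta^\top\Phi_i\big)\Phi_i-\lambda\theta .$$
Finally, write $\mathrm{clip}(\widetilde f_0+\theta_T^\top\Phi)$ into the last row, which has not been used before. Clipping is exact, so the output lies in $[-1,1]$ on every prompt.

#### A.6.4 Size and precision

The program has $O(r\log N)$ instructions, which is at most $L$ when $C$ is large. Pad it with identity layers. Its width is
$$O\Big(d+\log N+w+\sqrt{d(n_0+n)/r}\Big).$$
Since $\sqrt N\le1/\varepsilon\le N$, this gives the bound in Theorem 2. The only weights that depend on $\mathcal F$ are the $(n_0+n)(d+4)$ table entries.

It remains to control the errors. On the events in Lemma 5 and Section A.6.1, all registers of the exact program are bounded by $K^{O(1)}$. With the addresses fixed, each instruction is $K^{O(1)}$-Lipschitz in the maximum norm within distance one of these values.

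In every operation that is split into rounds, a round reads only the unchanged inputs of the operation and its own scratch registers. The scratch registers start at exactly zero. The round then adds its result to an accumulator that no round reads. The errors of the at most $r\le N$ rounds therefore add rather than compound.

Apart from this accumulation, every chain of dependent instructions has length $O(\log N)$. The final error is thus at most $K^{O(\log N)}\xi$. Taking $\xi=K^{-C'\log N}$ for a large constant $C'$ keeps all errors below $1/N$. This requires precision $O(\log^2K)$. ∎

## Appendix B: Proofs of the corollaries

### B.1 Proof of Corollary 1

Every singleton $\{f\}$ with $C_f\le1$ belongs to $\mathfrak F_\rho$. There are $\exp(O(MLD^2B))$ transformers of precision $B$, so (i) follows from Theorem 1.

For (ii), put $K=W_{\max}MD/\varepsilon$. Since $N\le\varepsilon^{-2}$, the event $\max_i|y_i|\le1/\varepsilon$ has probability at least $1-\varepsilon/4$. On this event all hidden entries are at most $K^{O(L)}$, because $0\le\sigma\le1$. On that range, each layer is $K^{O(L)}$-Lipschitz in its input and in its weights.

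Rounding the weights to a grid of mesh $K^{-CL^2}$ therefore changes the output by at most $\sqrt\varepsilon$. After clipping, the rounded transformer has risk at most $5\varepsilon$. There are $\exp(O(ML^3D^2\log K))$ such predictors. Apply Theorem 1 with $5\varepsilon$ in place of $\varepsilon$. ∎

### B.2 Proof of Corollary 2

**One predictor with risk $O(N^{-1/2})$.** Let $\mathcal U=\{f:C_f\le1\}$. We first show that, for any fixed $x_1,\dots,x_N\in\mathcal B$,
$$\mathbb E\sup_{f\in\mathcal U}\Big|\frac1N\sum_iz_if(x_i)\Big|\lesssim\frac1{\sqrt N}.\tag{9}$$
For each integer $h\ge0$, let $Y_h$ be the supremum of $|\frac1N\sum_iz_ip_{R,\vartheta}(u^\top x_i)|$ over $R\in[h,h+1]$, $\vartheta\in\{0,\pi/2\}$ and $\|u\|=1$. By the representation in Section A.4, it suffices to bound $\mathbb E\sup_hY_h$.

The formula $p_{R,\vartheta}(t)=-\int_0^t\sin(Rt'+\vartheta)\,dt'$ also covers $R=0$. It shows that both $p_{R,\vartheta}$ and $\partial_Rp_{R,\vartheta}$ are 1-Lipschitz on $[-1,1]$ and vanish at zero. Integrating the derivative from $h$ to $R$ and applying (6) gives $\mathbb EY_h\lesssim N^{-1/2}$.

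As a function of $z$, the variable $Y_h$ is Lipschitz with constant $O(1/((h+1)\sqrt N))$. The Gaussian Poincaré inequality gives $\sum_h\mathrm{Var}\,Y_h\lesssim1/N$. Now (9) follows from
$$\mathbb E\sup_hY_h\le\sup_h\mathbb EY_h+\Big(\sum_h\mathrm{Var}\,Y_h\Big)^{1/2}.$$

Let $\widehat g$ be the least-squares estimator over a finite $1/N$-net of $\mathcal U$ in the sup norm on $\mathcal B$. Let $g$ be the net point nearest to $f$. Comparing the two residual sums gives
$$\frac1N\sum_i(\widehat g-f)^2(x_i)\le\frac1{N^2}+\frac2N\sum_iz_i(\widehat g-g)(x_i).$$
By (9), the right side has expectation $O(N^{-1/2})$. Rademacher averages are at most a constant times Gaussian averages. So symmetrization, (6) and (9) bound the expected supremum of the gap between empirical and population squared errors by $O(N^{-1/2})$. Hence $\mathsf R^\star_\rho(0)\lesssim N^{-1/2}$.

Inequality (9) also proves the remark about a fixed $P$ in Section 3. Take a finite $\sqrt\varepsilon$-separated subset of $\mathcal U$ in $L^2(P)$, and a sample large enough to preserve its distances within a factor of two. Sudakov's inequality and (9) bound the logarithm of its size by $O(1/\varepsilon)$.

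**Upper bound.** Put $\varepsilon=Cd\log^4(Nd)/S$, which is at least $1/N$. If $\varepsilon>N^{-1/2}$, use the predictor above. Otherwise use the transformers of Theorem 2. As $\mathcal F$ varies, there are at most $2^{O(d\varepsilon^{-1}\log^4(Nd))}\le2^S$ of them.

**Lower bound.** The first term follows from Theorem 1 with $\varepsilon=c\min\{N^{-1/2},d/S\}\ge c/N$.

For the second term, let $\rho>0$. Let $m=2^q$ be least with $mq\ge2\rho\sqrt N$, so that $mq\le8\rho\sqrt N$. Put $\gamma=\rho/(5mq)$, which lies between $1/(40\sqrt N)$ and $1/(10\sqrt N)$. Using the first $q$ coordinates, define
$$f_s(x)=\gamma\sum_{j\in\{0,1\}^q}(2s_j-1)\cos(\pi\sqrt q\,j^\top x),\qquad s\in\{0,1\}^m .$$
This class has $C_{\mathcal F}\le\gamma m(1+\pi q)<\rho$, so it belongs to $\mathfrak F_\rho$.

Let $P$ be uniform on $\{0,1\}^q/\sqrt q$. Under $P$ the cosines are the orthonormal Walsh characters. Given a predictor, estimate $s_j$ by the sign of the $j$-th Walsh coefficient of its prediction. By Parseval's identity, each error costs at least $\gamma^2$.

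If the risk were at most $m\gamma^2/8$, Lemma 3 would give $m/200\ge m/16-\log2$. This is false for large $N$. Hence every predictor has risk at least $m\gamma^2/8\gtrsim\rho/(\sqrt N\log N)$. ∎
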